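# Reproducible memory at vanishing power: two receptors suffice, one does not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory that monitors a sensor without acting back on it harvests no information at equilibrium. We ask whether this conclusion is stable: close to equilibrium, must every readout of the memory be dominated by its own noise? For finite bipartite Markov systems at the steady state, the answer depends only on the number of sensor states. With two states, the best ratio of history-dependent signal to intrinsic noise lies between one quarter and one half of the entropy produced per binding event. With three or more states, the best ratio is infinite at every positive power. For any such sensor with given rates, we construct a memory that holds a record of any prescribed length and reproduces it from the sensor history with arbitrarily small error and arbitrarily small additional power. The device needs fast transitions and a long history. We prove that both resources must diverge as the power $\sigma$ vanishes. In particular, reproducing a bit requires a history of duration at least of order $\sigma^{-2}$.

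***Introduction.—*** Cells store the past states of their receptors in the chemical states of downstream molecules, and they consume fuel to do so [1,2]. Bo, Del Giudice and Celani [3] gave a general form to this observation. For a memory that exerts no feedback, they showed that the information it adds about the sensor history cannot exceed the entropy it produces during that history. A memory at equilibrium is therefore useless.

At any positive power, however, the entropy produced grows with time, and the inequality eventually allows anything. This leaves open what a memory can do *near* equilibrium. Attach two identical memories to one sensor and let each dissipate very little. Can they agree on a bit that says something about the sensor's past?

Related bounds concern other quantities. Dissipation limits the learning rate [4,5], the precision of currents [6], and the sensing accuracy of push-pull networks [2]. More recently it has been shown to limit the lag of a mean output behind its instantaneous equilibrium value [7] and the information sent through a channel that relaxes between symbols [8]. In the opposite direction, a clock driven by a suitably designed protocol can be precise at arbitrarily low cost [9]. Here the drive is a fixed sensor, which may itself be at equilibrium, and we optimize over all finite memories.

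We find that agreement at vanishing power is impossible for a sensor with two states and possible for every larger sensor. In the receptor model of Ref. [3], the dividing line falls between one receptor and two. We are not aware of an earlier statement of this dichotomy.

***Formulation of the problem.—*** The sensor $y$ is an irreducible continuous-time Markov chain on a finite set $Y$, with $|Y|\ge2$. It has rates $w(y,y')$, escape rates $w_y$ and stationary law $\mu$. The environment is constant. For $R$ identical receptors, $y=0,\ldots,R$ counts the bound ones.

The memory $x$ takes values in a finite set $X$ and jumps with rates $k_y(x,x')$, which may depend on $y$ in any way. It does not affect the sensor, and the two never jump simultaneously. Every transition has a reverse of positive rate, and the joint chain is irreducible. We work at the steady state $\mu(y)p_y(x)$ and set $k_BT=1$. The power spent by the memory is

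$$
\sigma=\sum_{y}\sum_{x\ne x'}\mu(y)p_y(x)k_y(x,x')\log\frac{k_y(x,x')}{k_y(x',x)} . \tag{1}
$$

This is the total entropy production rate minus that of the sensor alone. In this notation the bound of Ref. [3] reads

$$
I\big(x_0:y_{[-T,0]}\,\big|\,y_0\big)\le\sigma T . \tag{2}
$$

***The fidelity of a readout.—*** A readout is a nonconstant real function $f$ of the memory state. Let $\bar f_T=\langle f(x_0)\,|\,y_{[-T,0]}\rangle$ be its mean given a history of duration $T\le\infty$, and define

$$
V_T=\big\langle(\bar f_T-\bar f_0)^2\big\rangle,\qquad
V_{\rm int}=\big\langle(f(x_0)-\bar f_\infty)^2\big\rangle,\qquad
\Phi=\frac{V_\infty}{V_{\rm int}} . \tag{3}
$$

The signal $V_T$ is the variance explained by the history beyond the current sensor state. It vanishes for all readouts exactly when the information in (2) vanishes. The intrinsic noise $V_{\rm int}$ is the variance that remains when the whole history is known. The ratio $\Phi$ is the fidelity of Bowsher, Voliotis and Swain [10], with the contribution of $y_0$ removed as in Ref. [3].

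Fidelity can be measured with two uncoupled copies of the memory attached to the same sensor, as in dual-reporter experiments [11]. The copies are independent given the history, so their values of $f-\bar f_0$ have correlation coefficient $\Phi/(1+\Phi)$.

For a given sensor, let $\Phi^*(\sigma)$ be the supremum of $\Phi$ over all readouts of all finite memories with power at most $\sigma$. By (2), $\Phi^*(0)=0$. Our question is whether $\Phi^*$ is continuous at zero.

***A single receptor.—*** For two sensor states, let $\nu=\mu(0)w_0=\mu(1)w_1$ be the frequency of binding events.

**Result 1.** *If $|Y|=2$, then for every $\sigma>0$*

$$
\frac{\sigma}{4\nu}\le\Phi^*(\sigma)\le\frac{\sigma}{2\nu}. \tag{4}
$$

The upper bound holds whatever the size, speed or integration time of the memory. The lower bound is approached by a pool of independent proteins of the kind studied in Ref. [3]. No network can therefore outperform such pools by more than a factor of two.

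For example, suppose the readout is a fair bit independent of $y_0$. Two copies then disagree with probability $2V_{\rm int}\ge\nu/(\sigma+2\nu)$. As $\sigma\to0$ they do no better than independent coins.

***Two receptors.—*** If $|Y|\ge3$, some state $y^*$ has at least two neighbours. Fix one of them, $y^\circ$. Each departure from $y^*$ defines a *symbol*, equal to 0 if the sensor jumps to $y^\circ$ and to 1 otherwise. The symbols are independent and equal 1 with some probability $q\in(0,1)$. With two receptors, a symbol tells whether the singly occupied state ended by binding or by unbinding.

Our main result is that a word of such symbols can be stored reproducibly at almost no power.

**Result 2.** *Fix a sensor with $|Y|\ge3$ and an integer $m\ge1$. For every sufficiently small $\epsilon>0$ there is a memory with a register $r(x)\in\{0,1\}^m$ such that, at the steady state:*

1. *The power satisfies $\sigma\le\epsilon$.*
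2. *With probability at least $1-\epsilon$, the register equals a deterministic function $F$ of the history $y_{[-T,0]}$, where $T\le\epsilon^{-15}$.*
3. *The law of $(r(x_0),y_0)$ is within total variation distance $\epsilon$ of the law of $m$ independent symbols and an independent sample of $\mu$.*

*The memory has at most $\epsilon^{-12}$ states and escape rates at most $\epsilon^{-17}$. Its rates obey detailed balance at each fixed value of $y$.*

Take $f$ to be the first bit of the register. Then $V_{\rm int}\le\epsilon$, while $V_\infty+V_{\rm int}\to q(1-q)$ as $\epsilon\to0$. Hence

$$
\Phi^*(0)=0,\qquad \Phi^*(\sigma)=\infty\quad\text{for all }\sigma>0\qquad(|Y|\ge3). \tag{5}
$$

By Fano's inequality, the entropy of the register given the history tends to zero. The information $I(r(x_0):y_{[-T,0]}\,|\,y_0)$ that it harvests tends to the full entropy of $m$ symbols.

***A device that sleeps.—*** The memory saves power by ignoring the sensor most of the time. While awake, it waits for a rare pattern of symbols and records the next $m$ symbols. It then sleeps until a slow, noisy clock wakes it.

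Two copies that fall asleep together wake at slightly different times. Since the pattern is rare, they usually catch the same next occurrence, and this cancels their clock errors. Two copies that are out of step wait for different random times. Their relative phase diffuses until they are awake together, and then they lock. We choose the time scales so that locking is much faster than unlocking, although the fraction of time spent awake tends to zero.

The ingredients have precedents. Common noise synchronizes uncoupled oscillators [12], and walkers that read the same random sequence merge in the Kruskal count [13]. Removing a small offset by advancing to the next rare pattern is a device from cryptography [14]. Saving energy by sleeping, at the price of a longer rendezvous, is standard for radio networks [15]. Here these steps are carried out by one autonomous Markov chain, with the cost of its clock included.

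The mechanism also suggests why one receptor is different. A two-state sensor simply alternates, so all its randomness lies in the waiting times. Reading a duration requires a timer, whose precision grows only algebraically with dissipation [6]. Reading a discrete choice can have an exponentially small error. This is only an interpretation, and the proof of (4) does not rely on it.

***What is spent in place of power.—*** The sleeping device reacts quickly and depends on a long history. Neither feature can be avoided.

**Result 3.** *For every sensor there is a constant $C$, independent of the memory, with the following properties. Let $d$ be the diameter of the sensor's transition graph. If all escape rates of the memory are at most $\Lambda$, every readout satisfies*

$$
\Phi\le C\sigma(1+\Lambda)^d . \tag{6}
$$

*With no restriction on the rates, every readout with $|f|\le1$ satisfies, for all $T$,*

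$$
V_T\le C\sigma V_{\rm int}+C\sigma^2T . \tag{7}
$$

For comparison, (2) and Pinsker's inequality give $V_T\le2\sigma T$. That would permit a signal of order one from a history of duration $1/\sigma$. By (7), a duration of at least order $1/\sigma^2$ is needed as $\sigma\to0$. The energy dissipated during that history is then at least of order $1/\sigma$. Thus the power can vanish only if this energy diverges.

***Conclusions and discussion.—*** Measured by fidelity, the uselessness of an equilibrium memory is stable for a two-state sensor and unstable for every larger one. For the latter, no finite bound on fidelity can involve only the sensor and the power.

The construction has limitations. It is tuned to the sensor's rates, and the history itself selects which word is stored. Only the register is reproducible, while the clock remains noisy. The required duration of history is polynomial in $1/\sigma$, but we have only placed its exponent between 2 and 15. We do not propose the device as a model of a real cell. It shows that a general bound on fidelity must account for another resource, such as speed or time.

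## Proofs.

We write $\rho[g]=\sum_x\rho(x)g(x)$ and $\mathcal L_yg(x)=\sum_{x'}k_y(x,x')(g(x')-g(x))$. Positive constants $c$, $C$ and those implied by $O(\cdot)$ depend only on the sensor and, in the construction, on $m$.

All the upper bounds come from revealing the history backwards. The process $z_t=y_{-t}$ is a Markov chain with rates $\tilde w(y,y')=\mu(y')w(y',y)/\mu(y)$. It has the same graph and escape rates as the sensor. Set

$$
g_t(x)=\langle f(x_0)\,|\,x_{-t}=x,\ y_{[-t,0]}\rangle,\qquad\text{so that}\qquad g_0=f,\quad \dot g_t=\mathcal L_{z_t}g_t .
$$

Since there is no feedback, the law of $x_{-t}$ given $y_{[-t,0]}$ is $p_{z_t}$. Thus $\bar f_t=p_{z_t}[g_t]$, and $V_t=\langle\bar f_t^2\rangle-\langle\bar f_0^2\rangle$. The stationary master equation states that, for every $g$,

$$
p_y[\mathcal L_yg]=-\sum_{y'}\tilde w(y,y')\big(p_{y'}[g]-p_y[g]\big). \tag{8}
$$

Define $v(t)=\langle p_{z_t}[g_t^2]\rangle$ and

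$$
\Gamma_y(g)=\sum_{x,x'}p_y(x)k_y(x,x')\big(g(x')-g(x)\big)^2 .
$$

Differentiating along the Markov process $(z_t,g_t)$, and applying (8) to $g_t$ and to $g_t^2$, gives

$$
\dot V_t=\Big\langle\sum_{y'}\tilde w(z_t,y')\big(p_{y'}[g_t]-p_{z_t}[g_t]\big)^2\Big\rangle,\qquad
\dot v(t)=-\langle\Gamma_{z_t}(g_t)\rangle . \tag{9}
$$

We have $v(0)=\langle f^2\rangle$ and $v(t)\ge\langle\bar f_t^2\rangle\to\langle\bar f_\infty^2\rangle$. Therefore, for every $u>0$,

$$
\int_0^\infty\langle\Gamma_{z_t}(g_t)\rangle\,dt\le V_{\rm int},\qquad
\int_0^\infty[v(t)-v(t+u)]\,dt\le uV_{\rm int}. \tag{10}
$$

In particular $V_{\rm int}>0$, since the first integrand is positive at $t=0$ by irreducibility.

Given the sensor path, $g_s(x_{-s})$ is a martingale as $s$ decreases. Hence

$$
v(t)-v(t+u)=\langle\mathcal N\rangle,\qquad
\mathcal N=\big\langle\big(g_t(x_{-t})-g_{t+u}(x_{-t-u})\big)^2\,\big|\,y_{[-t-u,0]}\big\rangle . \tag{11}
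$$

Finally, the generator of $z$ annihilates only constants. By (8), all differences $p_{y'}[g]-p_y[g]$ are therefore bounded by $C\max_y|p_y[\mathcal L_yg]|$. It follows that

$$
\dot V_t\le C\big\langle\max_y\,(p_y[\mathcal L_yg_t])^2\big\rangle . \tag{12}
$$

***Currents and dissipation.—*** For a fixed $y$ and an edge $\{x,x'\}$, write $J_+=p_y(x)k_y(x,x')$ and $J_-=p_y(x')k_y(x',x)$. Put $\sigma_y=\sum_{\{x,x'\}}(J_+-J_-)\log(J_+/J_-)\ge0$. Stationarity of $\langle\log p_y(x)\rangle$ yields the known decomposition [4,5]

$$
\sigma=\sum_y\mu(y)\sigma_y+\sum_{y\ne y'}\mu(y)w(y,y')D_{KL}(p_y\|p_{y'}). \tag{13}
$$

As in Ref. [16], we combine the Cauchy–Schwarz inequality with

$$
\frac{(J_+-J_-)^2}{J_++J_-}\le\frac12(J_+-J_-)\log\frac{J_+}{J_-}
$$

to obtain

$$
(p_y[\mathcal L_yg])^2=\Big(\sum_{\{x,x'\}}(J_+-J_-)\big(g(x')-g(x)\big)\Big)^2\le\frac{\sigma_y}{2}\,\Gamma_y(g). \tag{14}
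$$

***The two-state sensor.—*** When $|Y|=2$, the sum in (8) has a single term. By (13) and (14),

$$
w_y\big(p_{y'}[g]-p_y[g]\big)^2=\frac{(p_y[\mathcal L_yg])^2}{w_y}\le\frac{\mu(y)\sigma_y}{2\nu}\Gamma_y(g)\le\frac{\sigma}{2\nu}\Gamma_y(g).
$$

Inserting this in (9) and using (10) gives the upper bound in (4).

For the lower bound, take $N$ independent proteins with states $\pm1$, and let $f$ be their sum. Put $s_y=2y-1$. Each protein jumps to $\pm1$ at rate $\gamma(1\pm as_y)/(2\mu(y))$, where $0<a<1$. Its mean $b$ given the history obeys $\dot b=\gamma(as_y-b)/\mu(y)$.

Let $\kappa=\nu/\gamma$. The stationary moments $b_y=\langle b|y\rangle$ and $e_y=\langle b^2|y\rangle$ satisfy

$$
as_y-b_y+\kappa(b_{y'}-b_y)=0,\qquad 2(as_yb_y-e_y)+\kappa(e_{y'}-e_y)=0 .
$$

The solution is $b_y=as_y/(1+2\kappa)$ and $e_y=a^2/(1+2\kappa)$. Consequently

$$
V_\infty=\frac{2\kappa N^2a^2}{(1+2\kappa)^2},\qquad V_{\rm int}\le N,\qquad
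\sigma=\frac{4\nu Na\,\mathrm{artanh}\,a}{1+2\kappa},
$$

and so

$$
\Phi\ge\frac{\sigma}{4\nu}\cdot\frac{2\kappa}{1+2\kappa}\cdot\frac{a}{\mathrm{artanh}\,a}.
$$

Let $N\to\infty$ with $a\to0$ chosen to keep $\sigma$ fixed, and then let $\kappa\to\infty$. This completes the proof of Result 1.

***Construction of the sleeping device.—*** Start the sensor at time 0 in any state, and let $t_0<t_1<\cdots$ be the times of the symbols 0. *Round* $i\ge1$ is the interval $(t_{i-1},t_i]$. By the strong Markov property, the rounds are independent and identically distributed. Their duration has a mean $\tau$ and a finite variance.

A round is *marked* if it contains at least $L$ symbols 1, which happens with probability $\theta=q^L$. For a large integer $K$, choose $L$ so that $qK^{-11}<\theta\le K^{-11}$. Set

$$
n=K^{11},\qquad D=K^{12},\qquad \Delta=K^8,\qquad \Lambda=K^{16},\qquad \eta=K^{-27},
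$$

$$
B=4D+120K^2D\lceil\log K\rceil,\qquad T=B\tau,\qquad \delta=K^{-1}\log K .
$$

The clock will have $n$ stages. A sleep will last $D$ rounds, up to an error $\Delta$, and we will follow the device for $B$ rounds.

There are three kinds of memory state:

- *Sleeping* states $(j,r)$, with $1\le j\le n$ and $r\in\{0,1\}^m$.
- *Searching* states $(\hat y,l)$, with $\hat y\in Y$ and $0\le l\le L$.
- *Recording* states $(\hat y,\omega)$, with $\hat y\in Y$ and $\omega$ a binary word of length less than $m$.

The last two kinds are called *awake*. The register equals $r$ in a sleeping state and $0^m$ otherwise. In all there are $|X|=O(K^{11})$ states.

When the sensor is in state $y$, the *forward* transitions are the following.

- **Tick**, at rate $1/(K\tau)$. A sleeping state $(j,r)$ goes to $(j+1,r)$ if $j<n$, and to the searching state $(y,0)$ if $j=n$.
- **Update**, at rate $\Lambda$, from an awake state with $\hat y\ne y$. The entry $\hat y$ is replaced by $y$. If its old value was $y^*$, the same transition also processes a symbol, namely 0 if $y=y^\circ$ and 1 otherwise.

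Symbols are processed as follows. In a searching state, a 1 replaces $l$ by $\min(l+1,L)$. A 0 resets $l$ to zero if $l<L$, and starts a recording with the empty word if $l=L$. In a recording state, the symbol is appended to the word. If this produces a word $r$ of length $m$, the device enters the sleeping state $(1,r)$.

Every forward transition is given a *reverse* transition of rate $\eta$ at the same $y$.

At fixed $y$, each state has at most one forward transition, and following these transitions ends in an awake state with $\hat y=y$. The transition graph at fixed $y$ is thus a forest, so detailed balance holds. From any state, a suitable sensor path leads to the sleeping state $(1,0^m)$. Since all transitions have reverses, the joint chain is irreducible.

***Ideal counters merge.—*** We compare the device with a counter whose dead time is exactly $D$ rounds. Its state after round $i$ is $c_i\in\{0,\ldots,D\}$. If $c_{i-1}>0$, then $c_i=c_{i-1}-1$. If $c_{i-1}=0$, the counter *reads* round $i$. It then *fires* and sets $c_i=D$ if the round is marked, and stays at 0 otherwise.

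We claim that, for large $K$, two counters with any initial states merge within $2K^2D$ rounds with probability at least $1/5$.

They coincide from the first round that both read. Before that, each round is read by at most one of them. The time of the first common reading therefore has the same law as if they used independent sequences of marks, and we estimate it in that setting.

Number the rounds from the start of the comparison. In its $j$-th waiting period, the first counter reads rounds $a_j,\ldots,a_j+G_j$. The $G_j$ are independent geometric variables on $\{0,1,\ldots\}$ with parameter $\theta$, and $a_{j+1}=a_j+G_j+D+1$. Use primes for the second counter, and label the counters so that $\xi_j=a_j'-a_j$ has $0\le\xi_0\le D$. Then

$$
\xi_{j+1}=\xi_j+G_j'-G_j .
$$

If $\xi_j\ge0\ge\xi_{j+1}$, then $a_j\le a_j'\le a_j+G_j$, so both counters read round $a_j'$. Hence $\xi_{K^2}\le0$ forces a common reading before round $a_{K^2}$.

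The variables $\theta(G_j'-G_j)$ are centred, with variance $2(1-\theta)$ and uniformly bounded third absolute moments. Moreover $\theta\xi_0\le K$. By Lyapunov's central limit theorem, with $Z$ a standard Gaussian,

$$
P(\xi_{K^2}\le0)\ge P(Z\le-1/\sqrt2)-o(1)>0.23-o(1).
$$

Markov's inequality, applied to $\sum_{j<K^2}G_j$, gives $P(a_{K^2}>2K^2D)=O(1/K)$. This proves the claim.

Now start counters in all $D+1$ states at round $3D$, and apply the claim to $60\lceil\log K\rceil$ successive blocks. All these counters coincide from round $B-D$ on, except with probability at most

$$
D\,(4/5)^{60\log K}\le 1/K . \tag{15}
$$

A counter has a stationary law, with mass $1/(1+\theta D)=O(1/K)$ at 0 and mass $\theta/(1+\theta D)\le1/D$ at each other state. Consider an auxiliary counter started from this law at round $3D$, independently of everything else. It satisfies

$$
P(3\Delta\le c_B\le D-3\Delta)=1-O(1/K). \tag{16}
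$$

***The device follows a counter.—*** Start the memory in any state. Generate ticks and updates by Poisson processes of rates $1/(K\tau)$ and $\Lambda$, independent of each other and of the sensor. A signal is ignored when the corresponding transition is unavailable. Let $\pi_j$ be the time of the $j$-th tick signal, with $\pi_0=0$.

Say that the device *fires at round $i$* if it is in the searching state $(y^*,L)$ at time $t_i$. Let $i_1\ge0$ be the first such index. Define $i_{k+1}$ as the first marked round after round $i_k+D$. The $i_k$ are stopping times, and they are the firings of an ideal counter.

Each of the following events has probability $1-O(\delta)$.

**(a)** No reverse transition occurs in $[0,2T]$, and every sojourn of the sensor that begins in $[0,2T]$ contains an update signal. The expected number of violations is $O(T|X|\eta+T/\Lambda)=O(K^{-2}\log K)$.

**(b)** We have $|t_i-i\tau|\le\Delta\tau/10$ for $i\le2B$, and $|\pi_j-jK\tau|\le\Delta\tau/10$ for $j\le2B/K$. Kolmogorov's maximal inequality bounds the probability of failure by $O(BK/\Delta^2)=O(\delta)$.

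**(c)** Some round in $(2D,3D]$ is marked, and for each $k\le B/D+1$ no round in $(i_k+D-\Delta,\ i_k+D+\Delta]$ is marked. The probability of failure is at most $e^{-\theta D}+2\Delta\theta(B/D+1)=O(\delta)$.

**(d)** All counters started at round $3D$ coincide from round $B-D$ on, and their state at round $B$ lies in $[3\Delta,D-3\Delta]$. This follows from (15) and (16).

Assume that all four events hold. By (a), while the device is awake it processes each symbol before the next sensor jump. If it fires at round $i\le B$, it therefore records the word $W_i$ formed by the first $m$ symbols after $t_i$. Every round contains a symbol, so it falls asleep between $t_i$ and $t_{i+m+1}$.

It wakes $n=D/K$ ticks later. By (b), this happens within $(3\Delta/10+K+m+1)\tau$ of the time $(i+D)\tau$. For large $K$ it thus wakes

$$
\text{between } t_{i+D-\Delta}\text{ and } t_{i+D+\Delta}. \tag{17}
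$$

The same estimate shows that any sleep caused by the initial state ends before $t_{D+\Delta}$. If the device has not fired by round $2D$, it is therefore searching at $t_{2D}$, and (c) gives $i_1\le3D$.

Suppose the device fires at $i_k\le B$. By (17) and (c), it wakes with $l=0$ inside a stretch of unmarked rounds surrounding round $i_k+D$. Its next firing is at the first marked round after that stretch, which is $i_{k+1}$. By induction, its firings up to round $B$ are exactly those of the ideal counter.

By (d), the last of these firings occurs at a round

$$
i\in[B-D+3\Delta,\ B-3\Delta] \tag{18}
$$

that is common to all the counters. The device falls asleep before $t_{B-2\Delta}$, and by (17) it wakes after $t_{B+2\Delta}$. By (b), the time $T$ lies between these two. So at time $T$ the device is asleep and holds $W_i$.

Define $F=W_i$, where $i$ is the last firing up to round $B-3\Delta$ of the counter started with $c_{3D}=0$. If there is no such firing, or if $t_{B-2\Delta}>T$, put $F=0^m$. Then $F$ is a function of $y_{[0,T]}$ alone. We have shown that, uniformly in the initial state,

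$$
P\big(x_T\text{ is asleep and }r(x_T)=F\big)=1-O(\delta). \tag{19}
$$

***The law of the record.—*** For $i$ in the range (18), let $A_i$ be the event that the auxiliary stationary counter fires at round $i$. These events are disjoint, and by (16) their union has probability $1-O(1/K)$. By the strong Markov property at $t_i$, the word $W_i$ is independent of $A_i$ and consists of $m$ independent symbols.

Put $F'=W_i$ on $A_i$, and $F'=0^m$ if no $A_i$ occurs. The law of $F'$ is within $O(1/K)$ of that of $m$ independent symbols. Also $F'=F$ with probability $1-O(\delta)$.

The value of $F'$ is known at the stopping time $t_{B-2\Delta}$. By (b), this time precedes $T-\Delta\tau$ with probability $1-O(\delta)$. When it does, the law of $y_T$ given the past up to that time is within $Ce^{-c\Delta}$ of $\mu$. Hence $(r(x_T),y_T)$ has the product law of Result 2, up to an error $O(\delta)$.

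***Entropy production of the device.—*** Applying (19) to a stationary initial state gives $P(\text{awake})=O(\delta)$ at the steady state.

Let $U$ be the set of joint states that are awake with $\hat y\ne y$. Every update leaves $U$. The set can be entered only by a sensor jump while the device is awake, or by a reverse transition. Balance of the stationary fluxes gives

$$
\Lambda P(U)\le(\max_yw_y)\,P(\text{awake})+|X|\eta=O(\delta).
$$

Ticks occur at a rate of at most $1/(K\tau)$, so the total forward flux is $O(\delta)$. In (1), a forward transition contributes at most $\log(\Lambda/\eta)=43\log K$, and a reverse transition contributes a negative amount. Therefore

$$
\sigma=O(K^{-1}\log^2K).
$$

Choose $K=\lceil\epsilon^{-1}\log^3(1/\epsilon)\rceil$. For small $\epsilon$, the power and all the errors are below $\epsilon$. The duration is $T=O(K^{14}\log K)$, the number of states is $O(K^{11})$, and the escape rates are $O(K^{16})$. Shifting time by $T$ proves Result 2.

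***Memories with bounded rates.—*** Put $u=1/(1+\Lambda)$ and fix a sensor state $y$. Given $y_{[-t,0]}$, the process $z$ reaches $y$ by time $t+u/2$ and stays there until $t+u$ with probability at least $cu^d$.

For such a sensor path, $x_{-t-u}$ has law $p_y$. Starting from $x$, the memory makes no jump during the window with probability at least $e^{-1}$. It makes the single jump $x\to x'$ with probability at least $e^{-1}k_y(x,x')u/2$.

Any law $\rho$ satisfies $\mathrm{Var}_\rho\,g\ge\rho(x)\sum_{x'}\rho(x')(g(x')-g(x))^2$. On these paths we thus have $\mathcal N\ge cu\,\Gamma_y(g_t)$, and (11) gives

$$
v(t)-v(t+u)\ge cu^{d+1}\langle\Gamma_y(g_t)\rangle .
$$

By (10), $\int_0^\infty\langle\Gamma_y(g_t)\rangle\,dt\le Cu^{-d}V_{\rm int}$ for every $y$. Together with (12)–(14), this proves (6).

***Histories of bounded length.—*** Let $|f|\le1$, so that $|g_t|\le1$. We use the Hellinger distance, defined by $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is a metric, contracts under Markov kernels, and obeys $h^2\le D_{KL}$. For $|\phi|\le2$, the Cauchy–Schwarz inequality and the bound $P\le2Q+2(\sqrt P-\sqrt Q)^2$ give

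$$
(P[\phi]-Q[\phi])^2\le2h^2\big(P[\phi^2]+Q[\phi^2]\big),\qquad
P[\phi^2]\le2Q[\phi^2]+8h^2 . \tag{20}
$$

Write $P\approx Q$ when $h^2(P,Q)\le C\sigma$. Let $p$ be the stationary law of $x$. By (13) and the connectedness of the sensor graph, $p_y\approx p$ for all $y$.

Put $P^y_s=e^{s\mathcal L_y}$ and $\Pi^y_s(x,x')=p(x)P^y_s(x,x')$. For each sensor path on $[0,s]$, compare the conditional law of the memory path with the time reversal of its conditional law given the reversed sensor path. The logarithm of their ratio is $\log[p_{y_0}(x_0)/p_{y_s}(x_s)]$ plus the sum of $\log[k_y(x,x')/k_y(x',x)]$ over the memory's jumps. Their Kullback–Leibler distance therefore has mean $\sigma s$.

For $s\le2$, the constant sensor path at $y$ has probability at least $c$. Keeping only this path and the endpoints of the memory path, and replacing $p_y$ by $p$, we obtain

$$
\Pi^y_s\approx(\Pi^y_s)^{\top},\qquad pP^y_s\approx p\qquad(0\le s\le2). \tag{21}
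$$

Here $\top$ exchanges $x$ and $x'$. Define the mean square displacement

$$
M_y(g)=\sup_{s\le2}\sum_{x,x'}\Pi^y_s(x,x')\big(g(x')-g(x)\big)^2 .
$$

*Step 1: displacement bounds the signal.* Let $|g|\le1$, $\rho\approx p$ and $s\le1$. The law $Q(x,x')=\rho(x)P^y_s(x,x')$ satisfies $Q\approx\Pi^y_s\approx Q^\top$. Applying (20) to the antisymmetric function $g(x')-g(x)$ gives

$$
\big(\rho[P^y_sg-g]\big)^2\le C\sigma\,(M_y(g)+\sigma). \tag{22}
$$

Let $\hat p_y=\sum_{y'}\tilde w(y,y')p_{y'}/w_y$, so that $\hat p_y\approx p$. Equation (8) says that $p_y\mathcal L_y=w_y(p_y-\hat p_y)$. Hence the derivative of $e^{-w_ys}p_yP^y_s$ is $-w_ye^{-w_ys}\hat p_yP^y_s$. Integrating over $[0,1]$ and rearranging,

$$
\frac{1-e^{-w_y}}{w_y}\,p_y[\mathcal L_yg]=e^{-w_y}p_y[P^y_1g-g]+\int_0^1w_ye^{-w_ys}\,\hat p_y[P^y_sg-g]\,ds .
$$

We apply (22) to the right-hand side and use (12). This yields

$$
\dot V_t\le C\sigma\big(\langle\max_yM_y(g_t)\rangle+\sigma\big). \tag{23}
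$$

*Step 2: noise bounds the displacement.* Condition on $y_{[-t,0]}$. Choose a walk $\zeta_1=z_t,\zeta_2,\ldots,\zeta_J$ that visits every sensor state, with $J=2|Y|$, and put $u=2J$.

Let $A$ be the event that, from time $t$ on, $z$ follows this walk with sojourn times $s_j\in[1,2]$ and then remains in one state until $t+u$. Its conditional probability is at least $c$.

Fix a sensor path in $A$. At any time in the window, the law of the memory is obtained from some $p_y$ by a bounded number of the kernels in (21). This law is therefore $\approx p$.

Put $g^1=g_t$ and $g^{j+1}=P^{\zeta_j}_{s_j}g^j$. For $s\le2$, consider the last $s/2$ units of physical time in sojourn $j$. Let $\rho\approx p$ be the law of the memory at the start of this interval, and write $P=P^{\zeta_j}_{s/2}$. Since martingale increments are orthogonal,

$$
\mathcal N\ge\frac12\sum_{x,x',x''}\rho(x)P(x,x')P(x,x'')\big(g^j(x')-g^j(x'')\big)^2 .
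$$

By (21), the law of the triple is $\approx p(x')P(x',x)P(x,x'')$, whose $(x',x'')$ marginal is $\Pi^{\zeta_j}_s$. So (20) gives

$$
M_{\zeta_j}(g^j)\le C(\mathcal N+\sigma).
$$

By Jensen's inequality, $p[(g^{j+1}-g^j)^2]\le M_{\zeta_j}(g^j)$. Adding at most $J$ such differences gives $p[(g^j-g_t)^2]\le C(\mathcal N+\sigma)$. Both marginals of $\Pi^{\zeta_j}_s$ are $\approx p$. The triangle inequality and (20) then show that $M_{\zeta_j}(g_t)\le C(\mathcal N+\sigma)$ for every $j$.

The walk visits all states, so $\max_yM_y(g_t)\le C(\mathcal N+\sigma)$ on $A$. Since $g_t$ is determined by $y_{[-t,0]}$ and $A$ has conditional probability at least $c$, averaging and using (11) gives

$$
\langle\max_yM_y(g_t)\rangle\le C\big(v(t)-v(t+u)+\sigma\big). \tag{24}
$$

Insert (24) in (23), integrate over $[0,T]$ and apply (10). This proves (7) and completes the proof of Result 3.
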